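# Exploding Gradients Make a Convex Relaxation Exact for Deep Networks of Constant Width

Claude

*Autonomous unpublished manuscript*

***Abstract*—Convex-NN, the relaxation of Zohrizadeh et al., was proposed partly as a way around vanishing and exploding gradients. We ask what these phenomena do to the relaxation, and find that they act in opposite directions. For a Gaussian sigmoid network with a positive Lyapunov exponent, one instance of the relaxation is exact and fits any $m$ targets within inverse-polynomial distance of the initial outputs. Constant width and depth $m^{1+\varepsilon}$ suffice. After centering and a polynomial rescaling of the output, this interpolates arbitrary labels on separated inputs. The sequential method is exact in every round and converges at a rate independent of depth. For contracting networks, no choice of penalties gives such a result.**

## I. Introduction

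Zohrizadeh, Kheirandishfard, Alimo, Kamangar and Madani [1] train a neural network by treating its activations as variables and relaxing the layer equations to convex inequalities. A regularizer pulls the solution back toward those equations. They show that a heavy enough regularizer makes a round of their method, Convex-NN, exact. This does not say how much a round achieves, since a heavy regularizer also keeps the solution near its starting point.

One motivation in [1] is that gradients vanish or explode with depth. Yet the multipliers that certify exactness obey a recursion much like backpropagation. It is therefore natural to ask whether the relaxation escapes either problem. We show that it can still be defeated by vanishing gradients, but that it turns exploding gradients into a substitute for width.

### A. Contributions

Take $m$ inputs at mutual distance at least $\Delta$, and a fully connected sigmoid network of constant width with independent Gaussian parameters. Suppose that its gradients explode, in the sense that its Lyapunov exponent $\gamma$ is positive. Theorem 1 shows that one convex program returns a true network attaining any targets within $m^{-O(1)}$ of the initial outputs. Depth of order $m^2\log m+\log(1/\Delta)$ suffices whenever $\gamma>0$, and further depth does no harm. For a suitable constant width, $m^2\log m$ improves to $m^{1+\varepsilon}$. Corollary 1 deduces interpolation of arbitrary labels.

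The reason is that the regularizer of [1] charges violated equations linearly and displacements quadratically. A violation $t$ layers before the output is amplified by about $e^{\gamma t}$. A displacement there needs size only $e^{-\gamma t}$ to move the output by one unit. A penalty growing faster than $e^{\gamma t}$ but slower than $e^{2\gamma t}$ makes violations unprofitable and leaves displacements cheap.

We also prove an obstruction for contracting networks that holds for all penalties (Theorem 2). Finally, the tangent kernel of the networks in Theorem 1 is exponentially ill-conditioned when $m$ is large compared with the input dimension (Proposition 2).

### B. Notation

The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_1$ the sum of absolute entries. The entrywise product is $\circ$, and $e_1$ is the first coordinate vector. We write $w_i^l$ for a row of a weight matrix and $x_j^l,z_j^l$ for the columns belonging to data point $j$. Positive constants $c,C$ may change between occurrences. They depend only on the width, the two initialization variances and, where present, $\theta$ or $\varepsilon$.

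## II. Problem Formulation

The inputs $x_1^1,\dots,x_m^1$, with $m\ge2$, lie in the unit ball of $\mathbb R^d$ and have mutual distances at least $\Delta\in(0,1]$. The network has hidden width $n$, one output, and equations

$$z^l=w^lx^l+b^l\mathbf 1^\top\quad(l\le L),\qquad x^{l+1}=h(z^l)\quad(l<L),\tag{1}$$

where $h(z)=1/(1+e^{-z})$. We will use $\frac14e^{-|z|}\le h'(z)\le\frac14$. A *point* is any tuple $\xi=(w,b,z,x)$ with the given $x^1$, and a *network* is a point satisfying (1). The initial network $\xi_0$ has independent $N(0,\sigma^2)$ weights and $N(0,\beta^2)$ biases, with $\sigma,\beta>0$.

As in [1], write $h=p-q$, where $p''$ and $q''$ are the positive and negative parts of $h''$. Put $\varphi=p+q$. The relaxation replaces (1) by

$$\begin{gathered}W_i^l+X_j^l\pm2(z_{ij}^l-b_i^l)\ge\|w_i^l\pm x_j^l\|^2,\qquad W_i^l\ge\|w_i^l\|^2,\qquad X_j^l\ge\|x_j^l\|^2,\\ u^{l+1}+x^{l+1}\ge2p(z^l),\qquad u^{l+1}-x^{l+1}\ge2q(z^l).\end{gathered}\tag{2}$$

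Given a base network $\check\xi$ and penalties $\mu_l>0$, the regularizer is

$$\begin{aligned}R={}&\sum_{l\le L}\mu_l\Big[\sum_iW_i^l+\sum_jX_j^l-2\langle w^l,\check w^l\rangle-2\langle x^l,\check x^l\rangle+\|\check w^l\|_F^2+\|\check x^l\|_F^2\Big]\\&+\sum_{l<L}\mu_l\sum_{i,j}\big[u_{ij}^{l+1}-\varphi(\check z_{ij}^l)-\varphi'(\check z_{ij}^l)(z_{ij}^l-\check z_{ij}^l)\big].\end{aligned}$$

Up to an additive constant and a corrected layer index, this is [1, (8)] with the three penalties of each layer equal. For targets $y\in\mathbb R^m$ and $\eta>0$, consider the convex programs

$$(\mathrm P_\eta)\quad\min\ \|z^L-y\|^2+\eta R\ \text{ s.t. (2)},\qquad\qquad(\mathrm P_0)\quad\min\ R\ \text{ s.t. (2) and }z^L=y.$$

A program is *exact* if it has optimal solutions and all of them satisfy (1). Convex-NN [1, Algorithm 1] solves $(\mathrm P_\eta)$ repeatedly, taking the network defined by each solution as the next base. The program $(\mathrm P_0)$ uses the method's ability to impose hard constraints.

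## III. Related Work

Madani et al. [2] prove exactness of penalized parabolic relaxations of quadratic programs near feasible points, in terms of the least singular value of the constraint Jacobian. Our Proposition 1 is an argument of this kind, and of the classical exact-penalty kind [3]. Our main task is to bound the corresponding constant polynomially in $m$, uniformly in depth.

Convergence results for deep networks have required polynomial width [4], then one layer of width $m$ [5]. Bombari, Amani and Mondelli [6] reach width about $\sqrt m$ on random data, with a duplicated last hidden layer and an amplified output. Widths independent of $m$ are treated by Chatterjee [7] for linearly independent inputs, and by Lee et al. [8] for a specially designed initialization in the infinite-depth limit. In residual networks depth can play the role of width [9]. The convex reformulation of two-layer networks in [10] has size exponential in the rank of the data. We know of no earlier interpolation guarantee for training a plain network of constant width from independent Gaussian parameters when $m\gg d$.

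Chaos is usually treated as an obstacle to training [11], [12]. The idea that it permits steering by tiny perturbations is due to Shinbrot et al. [13], and penalizing displacement along a whole chaotic trajectory underlies least squares shadowing [14]. Simultaneous control of many inputs by generic dynamics appears qualitatively in [15]. Our separation lemma follows the negative-moment method of Baxendale and Stroock [16]. Centering and rescaling the output is the standard device of lazy training [17].

## IV. Convexified Chaotic Networks

We first reduce exactness to a property of the linearized layer equations. We then study random layers and use the resulting estimates to verify that property.

### A. Removing the Auxiliary Variables

The *defects* of a point are $E^l=z^l-w^lx^l-b^l\mathbf 1^\top$ and $F^l=x^{l+1}-h(z^l)$, with $F^L=0$. Define the norm

$$\nu(E)=\min\Big\{\sum_is_i+\sum_jt_j:\ s,t\ge0,\ s_i+t_j\ge2|E_{ij}|\Big\}.$$

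It is at least $2\max|E_{ij}|$, with equality when only one row is nonzero.

Let $B(z,\check z)=\varphi(z)-\varphi(\check z)-\varphi'(\check z)(z-\check z)$. Since $\varphi''=|h''|\le\frac12$,

$$|h'(z)-h'(\check z)|^2\le|\varphi'(z)-\varphi'(\check z)|^2\le B(z,\check z).\tag{3}$$

**Lemma 1.** *For fixed $\xi$, the minimum of $R$ over $(W,X,u)$ satisfying (2) is $D+V$, where*

$$D=\sum_{l\le L}\mu_l\big(\|w^l-\check w^l\|_F^2+\|x^l-\check x^l\|_F^2\big)+\sum_{l<L}\mu_l\sum_{i,j}B(z_{ij}^l,\check z_{ij}^l),$$

$$V=\sum_{l\le L}\mu_l\big(\nu(E^l)+\|F^l\|_1\big).$$

*Both programs attain their minima.*

*Proof.* Put $s_i=W_i-\|w_i\|^2$ and $t_j=X_j-\|x_j\|^2$. The first line of (2) becomes the constraint set defining $\nu$. The second line says $u-\varphi(z)\ge|F|$ entrywise. Substitution gives the formula.

Since $\varphi$ is strictly convex, $B(z,\check z)\to\infty$ as $|z|\to\infty$. On a sublevel set, $D$ therefore bounds $w$, $x$ and the hidden $z^l$. The loss or the hard constraint bounds $z^L$, and $V$ then bounds $b$. ∎

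A *direction* $\dot\xi=(\dot b,\dot z,\dot x)$ leaves $w$ and $x^1$ fixed. It changes the defects at the rates

$$\dot E^l=\dot z^l-w^l\dot x^l-\dot b^l\mathbf 1^\top,\qquad\dot F^l=\dot x^{l+1}-h'(z^l)\circ\dot z^l.\tag{4}$$

Set

$$\|\dot\xi\|_\mu^2=\sum_{l\le L}\mu_l\|\dot x^l\|_F^2+\sum_{l<L}\mu_l\|\dot z^l\|_F^2,$$

$$\operatorname{dist}(\xi,\check\xi)^2=\sum_{l\le L}\mu_l\|w^l-\check w^l\|_F^2+\sum_{l<L}\mu_l\|h'(z^l)-h'(\check z^l)\|_F^2.$$

By (3) and the Cauchy–Schwarz inequality,

$$\operatorname{dist}(\xi,\check\xi)\le\sqrt D,\qquad|\dot D|\le2\sqrt D\,\|\dot\xi\|_\mu.\tag{5}$$

**Definition 1.** *A point is $\kappa$-regular if all the $\dot E^l$, all the $\dot F^l$ with $l<L$, and $\dot z^L$ can simultaneously be given arbitrary values by a direction with*

$$\|\dot\xi\|_\mu\le\kappa\Big(\|\dot z^L\|+\sum_l\mu_l\big(\nu(\dot E^l)+\|\dot F^l\|_1\big)\Big).$$

**Proposition 1.** *Let $\mu_L=1$ and $\kappa\ge1$. Suppose that every point within distance $1/\kappa$ of $\xi_0$ is $\kappa$-regular, and that $r_0=\|z_0^L-y\|\le1/(100\kappa^2)$. Then $(\mathrm P_0)$ with base $\xi_0$ is exact. For every $\eta>0$, all rounds of Convex-NN from $\xi_0$ are exact, and the residual norms satisfy*

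$$r_k^2\le\big(1+1/(\eta\kappa^2)\big)^{-k}r_0^2.$$

*Proof.* Assume that the rounds producing $\xi_1,\dots,\xi_k$ were exact and satisfied (6)–(8) below. Let $\xi_{k+1}$ be optimal for the next round, with values $D_k,V_k$. Compare it with $\xi_k$, and also with $\xi_k$ after replacing $z^L$ by $y$. The latter point has zero loss, $D=0$ and $V\le2r_k$. Hence

$$r_{k+1}^2+\eta D_k\le r_k^2,\qquad D_k\le2r_k.\tag{6}$$

By (5), (6), and (8) for the earlier rounds,

$$\operatorname{dist}(\xi_{k+1},\xi_0)\le3\kappa r_0+5\sqrt{r_0}+\sqrt{2r_0}<1/\kappa.$$

So $\xi_{k+1}$ is $\kappa$-regular. Choose a direction with $\dot E=-E$, $\dot F=-F$ and $\dot z^L=0$. Along it, the right derivative of $D+V$ is at most $(2\kappa\sqrt{D_k}-1)V_k$. Since $2\kappa\sqrt{D_k}<1$, optimality forces $V_k=0$, which is exactness. The second comparison and this direction prove exactness of $(\mathrm P_0)$ in the same way.

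Next choose $\dot E=\dot F=0$ and $\dot z^L=y-z^L$. Optimality gives

$$r_{k+1}\le\eta\kappa\sqrt{D_k}.\tag{7}$$

Together with (6), this gives the stated rate.

If $r_{k+1}>r_k/2$, then (6) and (7) give $\sqrt{D_k}\le\kappa(r_k^2-r_{k+1}^2)/r_{k+1}$. Otherwise we use $\sqrt{D_k}\le\sqrt{2r_k}$. In either case

$$\sqrt{D_k}\le3\kappa(r_k-r_{k+1})+5\big(\sqrt{r_k}-\sqrt{r_{k+1}}\big),\tag{8}$$

which completes the induction. ∎

### B. Growth and Separation in Random Layers

Let $\Phi_t$ be the Jacobian of $t$ independent hidden layers at $x\in[0,1]^n$, and let $v$ be a unit vector.

**Lemma 2.** *There is a number $\gamma=\gamma(n,\sigma,\beta)$, the Lyapunov exponent, such that uniformly in $x$ and $v$,*

$$\mathbb E\big(e^{-\gamma t}\|\Phi_tv\|\big)^s\le Ce^{Cs^2t}\qquad(|s|\le\tfrac14).$$

*Proof.* For one layer put $z=wx+b$ and $g=wv$. The pairs $(z_i,g_i)$ are independent centered Gaussians. Their covariance has bounded trace and determinant at least $\sigma^2\beta^2$. Thus the density of $(z,g)$ lies between constant multiples of two fixed nondegenerate Gaussian densities.

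The next state $\big(h(z),\,h'(z)\circ g/\|h'(z)\circ g\|\big)$ and the increment $Y=\log\|h'(z)\circ g\|$ are fixed functions of $(z,g)$. The lower density bound is Doeblin's condition, so the chain of states converges geometrically and uniformly to a stationary law. Since $\frac14e^{-\|z\|}\|g\|\le e^Y\le\|g\|$, the upper density bound gives $\mathbb Ee^{|Y|/2}\le C$.

Let $\gamma$ be the stationary mean of $Y$. Then $\psi=\sum_{t\ge1}(\mathbb EY_t-\gamma)$ is a bounded function of the starting state. Write $\psi_t$ for its value at the state after $t$ layers. The variables $Y_t-\gamma+\psi_t-\psi_{t-1}$ are martingale differences with a uniform exponential moment of order $\frac12$. Their conditional moment generating functions are thus at most $e^{Cs^2}$ for $|s|\le\frac14$. Multiplying these bounds proves the lemma. ∎

**Definition 2.** *An exponent $\theta\in(0,n/4]$ is admissible if $\sup_{x,v}\mathbb E\|\Phi_tv\|^{-\theta}<1$ for some $t$.*

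**Lemma 3.** *If $\gamma>0$, some exponent is admissible. If $\sigma=50/\sqrt n$ and $\beta=50$, any given $\theta>0$ is admissible for all large $n$, and then $\gamma>0$.*

*Proof.* For the first claim, use Lemma 2 with $s=-\theta$ small and $t$ large.

In the second setting, $z_i$ has standard deviation at most $50\sqrt2$. Given $z$, the $g_i$ are independent Gaussians of variance at least $\sigma^2/2$. Hence $\|\Phi_1v\|^2$ stochastically dominates the mean $\bar Z_n$ of $n$ independent copies of

$$Z=1250\,h'(50\sqrt2\,\zeta)^2\zeta'^2,$$

where $\zeta,\zeta'$ are independent standard Gaussians. From $\int h'^2=\frac16$ and $\int t^2h'(t)^2dt<1$ we get

$$\mathbb EZ=\frac{25}{2\sqrt\pi}\int h'(t)^2e^{-t^2/10^4}\,dt>1.1.$$

The moment $\mathbb E\bar Z_n^{-\theta}$ is finite for $n>2\theta$ and nonincreasing in $n$ by convexity. The law of large numbers and uniform integrability give $\mathbb E\bar Z_n^{-\theta/2}\to(\mathbb EZ)^{-\theta/2}<1$. This is admissibility with $t=1$. Jensen's inequality then bounds $\mathbb EY$ below by a positive constant in every state. ∎

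**Lemma 4.** *If $\theta$ is admissible, there is an integer $2\le l_0\le C\log(2/\Delta)$ such that, in the initial network, $\mathbb E\|x_i^l-x_j^l\|^{-\theta}\le C$ for all $i\ne j$ and $l\ge l_0$.*

*Proof.* One layer multiplies the distance between $x$ and $x+rv$ by at least $\frac14e^{-\|z\|-r\|g\|}\|g\|$. Here $r$ is bounded and $2\theta<n$, so this factor has a bounded moment of order $-2\theta$. The same holds for the first layer, uniformly in $d$.

Take $t$ from Definition 2, and let $\varrho(x,v,r)$ be the factor by which $t$ layers multiply the distance. It is continuous in its arguments and equals $\|\Phi_tv\|$ at $r=0$. Since $\varrho^{-\theta}$ is bounded in $L^2$, its expectation is continuous on the compact set of allowed $(x,v,r)$. That expectation is thus at most $1-c$ for small $r$, and at most $C$ for all $r$.

Therefore $a_l=\mathbb E\|x_i^l-x_j^l\|^{-\theta}$ satisfies $a_{l+t}\le(1-c)a_l+C$ for $l\ge2$. Also $a_l\le C\Delta^{-\theta}$ for $l\le t+1$. Iterating gives the claim. ∎

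### C. Steering All Data Points at Once

Put $M=nm$ and $l_1=l_0+M$. The next lemma shows that $M$ layers can move all $m$ activation vectors independently, at an exponentially large cost. The later layers will pay this cost.

We use the Brudnyi–Ganzburg inequality [18]. If $Q\subset\mathbb R^{n+1}$ is a convex body, $S\subset Q$ has positive measure, and $T$ is a real polynomial of degree at most $k$, then

$$\sup_Q|T|\le\big(4(n+1)|Q|/|S|\big)^k\sup_S|T|.\tag{9}$$

**Lemma 5.** *Let $\theta$ be admissible, $0<\delta\le\frac12$, and $N=\min\{m,\,(m^3/\delta)^{2/\theta}\log4m\}$. There is $\Gamma\ge1$ with $\log\Gamma\le CmN\log(m/\delta)$ for which the following holds with probability at least $1-\delta/2$.*

*Suppose the matrices $w^l$ and $h'(z^l)$ of a point are within Frobenius distance $1/\Gamma$ of their initial values for $l<l_1$. Then every $U\in\mathbb R^{n\times m}$ equals $\dot x^{l_1}$ for a solution of $\dot E^l=\dot F^l=0$ $(l<l_1)$ with*

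$$\sum_{l<l_1}\big(\|\dot x^l\|_F+\|\dot z^l\|_F\big)\le\Gamma\|U\|_F.$$

*Proof.* We work at $\xi_0$ until the last paragraph. By Lemma 4 and Markov's inequality, with probability at least $1-\delta/4$ the columns of every $x^l$ with $l_0\le l<l_1$ are $s$-separated, where $s=c(\delta/m^3)^{1/\theta}\le1$. Let $\tau=(\delta/m)^{C_0}\le s$, with $C_0$ a large constant.

*Step 1: one control per layer.* Let $\mathcal A^lU=h'(z^l)\circ(w^lU)$ and $O=e_1\mathbf 1^\top$. Take $\dot b^l=t_lw^le_1$ for $l_0\le l<l_1$, and $\dot b^l=0$ earlier. Then $U^l=\dot x^l+t_lO$ satisfies

$$U^{l_0}=t_{l_0}O,\qquad U^{l+1}=\mathcal A^lU^l+t_{l+1}O.$$

The linear map $S_l:(t_{l_0},\dots,t_l)\mapsto U^l$ depends only on the layers before $l$. For $l\le l_1-2$ its rank is less than $M$. Choose a matrix $\Lambda$ of unit Frobenius norm orthogonal to its range, as a function of those layers.

Condition on those layers, and assume that $x^l$ has $s$-separated columns. We claim that, except with probability $C\tau$,

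$$\|w^l\|,\|b^l\|\le\log\tfrac1\tau,\qquad\|(\mathcal A^l)^{-1}\|\le\tau^{-C},\qquad|\langle\Lambda,(\mathcal A^l)^{-1}O\rangle|\ge\tau^{CN}.\tag{10}$$

The first two bounds also apply to $l=l_1-1$. They follow from Gaussian tails, the lower bound on $h'$, and $\Pr(\|(w^l)^{-1}\|>1/\tau)\le C\tau$.

For the third, let $\omega$ be a unit normal to rows $2,\dots,n$ of $w^l$, with a random sign. It is uniform on the sphere and independent of $\vartheta=(w_1^l,b_1^l)$. Also $(w^l)^{-1}e_1=\omega/(w_1^l\cdot\omega)$. Since $1/h'(z)=2+e^z+e^{-z}$, the inner product in (10) is $G(\vartheta)/(w_1^l\cdot\omega)$, where

$$G(\vartheta)=\sum_j(\Lambda_j\cdot\omega)\big(2+e^{\alpha_j\cdot\vartheta}+e^{-\alpha_j\cdot\vartheta}\big),\qquad\alpha_j=(x_j^l,1).$$

Except with probability $C\tau$, some $|\Lambda_j\cdot\omega|$ is at least $\tau^2$. Fix such an $\omega$. It remains to bound $|G|$ below.

*Step 2: the exponential sum is rarely small.* The $2m+1$ frequencies $0,\pm\alpha_j$ are $s$-separated and have squared diameter at most $4(n+1)$. Fix $\vartheta_0$ with $\|\vartheta_0\|\le3\log(1/\tau)$. At $\vartheta_0$, the largest of the $2m+1$ terms of $G$ has modulus at least $\tau^C$. Call its frequency $\alpha_*$, and consider the polynomials

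$$\prod_{\alpha'\ne\alpha_*}\frac{\|\alpha-\alpha'\|^2}{\|\alpha_*-\alpha'\|^2}\qquad\text{and}\qquad\Big(1-\frac{\|\alpha-\alpha_*\|^2}{4(n+1)}\Big)^{\lceil4(n+1)s^{-2}\log4m\rceil}.$$

Both equal $1$ at $\alpha_*$ and have modulus at most $1/(4m)$ at the other frequencies $\alpha'$. One of them, $P$, has degree at most $CN$ and absolute coefficient sum at most $\tau^{-CN}$. The differential operator $P(\partial)$ multiplies $e^{\alpha\cdot\vartheta}$ by $P(\alpha)$, so $|P(\partial)G(\vartheta_0)|\ge\tau^C/2$. Hence, for a constant $C_1$, some Taylor coefficient of $G$ at $\vartheta_0$ of order at most $C_1N$ has modulus at least $\tau^{C_1N}$.

Let $Q$ be the cube of side $\tau^3$ centered at $\vartheta_0$, and let $T$ be the Taylor polynomial of degree $k\ge C_1N$. The coefficients of a polynomial of degree $k$ are at most $C^k$ times its supremum on $[-1,1]^{n+1}$. Rescaling gives $\sup_Q|T|\ge C^{-k}\tau^{5C_1N}$. By (9), $|T|\ge\tau^{2k+5C_1N}$ outside a fraction $\tau$ of $Q$.

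On $Q$, the Taylor remainder is at most $\tau^{3k-C}$. Taking $k$ to be a large constant times $N$ gives $|G|\ge\tau^{CN}$ outside a fraction $\tau$ of $Q$. The density of $\vartheta$ varies by a bounded factor on each such cube. Summing over a grid of cubes covering $\|\vartheta\|\le2\log(1/\tau)$ proves (10).

*Step 3: inversion.* For large $C_0$ we have $CM\tau\le\delta/4$, so (10) holds in all the layers with the required probability. Suppose $\|S_{l+1}(t,t')\|_F\le1$. Then

$$\|S_lt+t'(\mathcal A^l)^{-1}O\|_F\le\tau^{-C}.$$

Pairing with $\Lambda$ gives $|t'|\le\tau^{-CN}$, and hence $\|S_lt\|_F\le\tau^{-CN}$. So the reciprocal $n_l$ of the least singular value of $S_l$ satisfies $n_{l+1}\le\tau^{-CN}\max\{1,n_l\}$, with $n_{l_0}\le1$. The square map $t\mapsto\dot x^{l_1}=\mathcal A^{l_1-1}S_{l_1-1}t$ therefore has an inverse of norm at most $\tau^{-CMN}$.

This map, and the maps from $t$ to the earlier $\dot x^l,\dot z^l$, are sums of at most $M$ products of at most $2M$ factors $w^l$ and $h'(z^l)$. Within distance $1$ of the initial factors, they have norm at most $\tau^{-CM}$ and depend on the factors with Lipschitz constant at most $\tau^{-CM}$. Take $\Gamma=\tau^{-C'MN}$ with $C'$ large. A perturbation of size $1/\Gamma$ then at most doubles the norm of the inverse, and the stated bound follows. ∎

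### D. Exactness and Interpolation

**Theorem 1.** *Suppose $\gamma>0$, let $0<\delta\le\frac12$, and set $\mu_l=e^{\frac32\gamma(L-l)}$. Assume*

$$L\ge C\big(m^2\log(m/\delta)+\log(1/\Delta)\big).\tag{11}$$

*With probability at least $1-\delta$, the following hold for all $y$ with $\|y-z_0^L\|\le(\delta/m)^C$.*

1. *The program $(\mathrm P_0)$ with base $\xi_0$ is exact. Its solutions are networks with outputs $y$.*
2. *For every $\eta>0$, every round of Convex-NN from $\xi_0$ is exact. After $k$ rounds the loss is at most $\big(1+(\delta/m)^C/\eta\big)^{-k}$ times its initial value.*

*Moreover, given $\varepsilon>0$, take $\sigma=50/\sqrt n$, $\beta=50$ and any width $n\ge n_0(\varepsilon)$. Then $\gamma>0$, and (11) can be replaced by*

$$L\ge C\big(m(m/\delta)^\varepsilon+\log(1/\Delta)\big).\tag{12}$$

*Proof.* Choose an admissible $\theta$ by Lemma 3, taking $\theta=12/\varepsilon$ for the last assertion. Either depth assumption gives $L\ge6(l_1+\gamma^{-1}\log\Gamma)$. Write $\lambda_l=e^{\gamma(L-l)/12}$. Then

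$$\mu_l=\lambda_l^{18},\qquad\sum_l\lambda_l^{-1}\le C,\qquad\Gamma\lambda_1^9\le\lambda_{l_1}^{11},\qquad\Gamma\le\lambda_{l_1}^9.\tag{13}$$

We verify the hypothesis of Proposition 1 with $\kappa\le(m/\delta)^C$.

*Step 1: bounds at initialization.* Let $A_j^l=\operatorname{diag}(h'(z_j^l))\,w^l$ at $\xi_0$, and $\Phi_j(k,l)=A_j^{k-1}\cdots A_j^l$. We claim that, with probability at least $1-\delta/2$ and with $K=(m/\delta)^C$,

$$\|w_0^l\|\le K\lambda_l,\qquad\|\Phi_j(k,l)\|\le K\lambda_l^{13}\lambda_k^{-12}\qquad(2\le l\le k\le L),\tag{14}$$

and there are vectors $v_j^k=\Phi_j(k,l_1)v_j^{l_1}$ with

$$w_0^Lv_j^L=1,\qquad\|v_j^k\|\le K\lambda_k^{-11}\qquad(l_1\le k\le L).\tag{15}$$

Lemma 2 with small $|s|$ gives, for $t\le t'$ and $a\ge0$,

$$\Pr\big(|\log\|\Phi_tv\|-\gamma t|>a+\gamma t'/12\big)\le Ce^{-c(a+t')}.$$

For (14), apply this from layer $l$ to each coordinate vector, with $t=k-l$ and $t'=L-l$. Use Markov's inequality for $\|w_0^l\|$.

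For (15), propagate $e_1$ from layer $l_1$, and apply the tail bound conditionally at each layer $k$ with $t=t'=L-k$. This gives $\|v_j^L\|\ge e^{-a}\lambda_k^{11}\|v_j^k\|$. The output weights are independent of $v_j^L$, so $|w_0^Lv_j^L|\ge e^{-a}\|v_j^L\|$ except with probability $Ce^{-a}$. Now normalize. All failure probabilities sum to at most $Cme^{-ca}$, uniformly in $L$, so $a=C\log(m/\delta)$ proves the claim.

*Step 2: the bounds persist.* Assume (14), (15) and the event of Lemma 5. Let $\operatorname{dist}(\xi,\xi_0)\le\rho=c/K^4$, and mark Jacobians at $\xi$ by a tilde. We drop the index $j$. Then $\|w^l\|\le2K\lambda_l$ and $\|\tilde A^l-A^l\|\le2K\rho\lambda_l^{-8}$. The identity

$$\tilde\Phi(k,l)=\Phi(k,l)+\sum_{i=l}^{k-1}\Phi(k,i+1)(\tilde A^i-A^i)\tilde\Phi(i,l)$$

shows that $H_l=\max_k\lambda_k^{12}\|\tilde\Phi(k,l)\|$ satisfies $H_l\le K\lambda_l^{13}+CK^2\rho H_l$. Thus (14) holds at $\xi$ with $2K$ in place of $K$.

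For $\tilde v^k=\tilde\Phi(k,l_1)v^{l_1}$, it follows that

$$\|\tilde v^k-v^k\|=\Big\|\sum_{i=l_1}^{k-1}\tilde\Phi(k,i+1)(\tilde A^i-A^i)v^i\Big\|\le CK^3\rho\,\lambda_k^{-12}.$$

For small $c$ we obtain

$$\|\tilde v_j^k\|\le2K\lambda_k^{-11},\qquad w^L\tilde v_j^L\ge\tfrac12.\tag{16}$$

Lemma 5 applies at $\xi$ by the last inequality in (13).

*Step 3: prescribing the defects.* Set $\dot b=0$ and solve (4) forward. Put $\epsilon_l=\|\dot E^l\|_F+\|\dot F^l\|_F$. Layer $l$ contributes at most $\epsilon_l$ to $\|\dot z^l\|_F$. For $k>l$, it contributes at most $CK^2\lambda_l^{13}\lambda_k^{-11}\epsilon_l$ to $\|\dot x^k\|_F+\|\dot z^k\|_F$. Multiply by $\sqrt{\mu_k}=\lambda_k^9$ and sum. Since $\lambda_l^{13}\le\mu_l$,

$$\|\dot\xi\|_\mu+\|\dot z^L\|\le CK^2\sqrt m\sum_l\mu_l\big(\nu(\dot E^l)+\|\dot F^l\|_1\big).\tag{17}$$

*Step 4: prescribing the output.* Given $a\in\mathbb R^m$, set for $k\ge l_1$

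$$\dot x_j^k=\frac{a_j\tilde v_j^k}{w^L\tilde v_j^L},\qquad\dot z^k=w^k\dot x^k,\qquad\dot b^k=0.$$

Extend this to the earlier layers by Lemma 5. The resulting direction has $\dot E=\dot F=0$ and $\dot z^L=a$. By (16), each layer $k\ge l_1$ contributes at most $CK^2\lambda_k^{-1}\|a\|$ to its weighted norm. The earlier layers together contribute at most $4K\Gamma\lambda_1^9\lambda_{l_1}^{-11}\|a\|$. By (13),

$$\|\dot\xi\|_\mu\le CK^2\|a\|.\tag{18}$$

Use this direction to correct the output of the direction from Step 3. Then (17) and (18) show that $\xi$ is $\kappa$-regular with $\kappa=CK^4\sqrt m$, and we may assume $1/\kappa\le\rho$. Proposition 1 finishes the proof. ∎

Let $f_0$ be the function computed by the initial network.

**Corollary 1.** *On the event of Theorem 1, let $\bar y\in[-1,1]^m$ be arbitrary and put $\alpha=\sqrt m\,(m/\delta)^C$. Let $f$ be the network returned by $(\mathrm P_0)$ for the targets $z_0^L+\bar y/\alpha$. Then $\alpha(f-f_0)$ is a sigmoid network of width $2n$ and depth $L$ that interpolates $\bar y$. The weights of $f$ are within total Frobenius distance $1$ of their initial values.*

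*Proof.* The targets satisfy the hypothesis of Theorem 1. Place the two networks side by side and combine their output layers. The last claim follows from $D\le2r_0\le1$ and $\mu_l\ge1$. ∎

A smooth map from fewer than $m$ parameters cannot cover a ball in $\mathbb R^m$. For fixed $n$ and $d$, depth $\Omega(m)$ is therefore necessary, and the exponent of $m$ in (12) is optimal up to $\varepsilon$.

## V. Vanishing Gradients and Gradient Descent

One might hope to treat vanishing gradients by reversing the penalties, so that the early layers are cheap to move. The next result shows that no such tuning gives an analogue of Theorem 1. Write $\operatorname{diam}(x)$ for the diameter of the set of columns of $x$, and put $\pi_l=\prod_{k<l}(\|w_0^k\|+1)/4$.

**Theorem 2.** *Suppose $T\sqrt n\,\operatorname{diam}(x^1)\max_{l\le L}\pi_l\le1$. Perform $T$ exact rounds of $(\mathrm P_\eta)$ or $(\mathrm P_0)$, choosing the targets and positive penalties arbitrarily in each round. Then all outputs of the resulting network lie in an interval of length $4\pi_{L+1}\operatorname{diam}(x^1)$.*

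*Proof.* Consider an exact optimal solution, and let $a=w_i^l-\check w_i^l$. Replace $w_i^l$ by $w_i^l-ta$ and $b_i^l$ by $b_i^l+t\,a\cdot x_1^l$. This lowers $D$ by $\mu_l(2t-t^2)\|a\|^2$. The only defects created are $E_{ij}^l=t\,a\cdot(x_j^l-x_1^l)$, so $V$ rises by at most $2t\mu_l\|a\|\operatorname{diam}(x^l)$. Letting $t\downarrow0$ gives $\|a\|\le\operatorname{diam}(x^l)$, whatever the penalties.

Suppose inductively that $\operatorname{diam}(x^l)\le\pi_l\operatorname{diam}(x^1)$ in every round. Then $w^l$ moves by at most $1$ over all rounds. As $h$ is $\frac14$-Lipschitz, the inductive bound follows for layer $l+1$. The linear output layer gives the conclusion. ∎

The proof does not involve the activation terms, so it also covers the three separate penalties of [1]. If $\sigma\le1/\sqrt n$, the square weight matrices have expected norm at most $2$, and $\pi_l$ decays exponentially with high probability. For fixed $d$ and inputs of small constant diameter, an exact round can then fit only targets that agree to within $e^{-cL}$. Theorem 1 handles the same inputs in the exploding regime.

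The usual convergence proofs for gradient descent rely on a well-conditioned tangent kernel $JJ^\top$, where $J$ is the Jacobian of the $m$ outputs with respect to all parameters. That route is unavailable here.

**Proposition 2.** *If $\gamma>0$ and $n(d+1)\le m/3$, then with probability at least $1-\delta$ the condition number of $JJ^\top$ at $\xi_0$ is at least $(\delta/m)^Ce^{cm}$.*

*Proof.* Let $a_j^l$ be the gradient of output $j$ with respect to $z_j^l$. Let $v_j^l$ be the derivative of $x_j^l$ with respect to $b_1^1$. For every $l\ge2$, the number $a_j^l\cdot w^lv_j^l$ is an entry of $J$.

Condition on $z_j^l$ and on the parameters of all layers other than $l$. Then $a_j^l$ and $v_j^l$ are fixed, while $w^lv_j^l$ is Gaussian with covariance at least $c\|v_j^l\|^2I$. Hence $\|J\|\ge t\|a_j^l\|\|v_j^l\|$ except with probability $Ct$. Take $t=(\delta/m)^Ce^{-\gamma l/4}$.

Lemma 2, started from $v_j^2=h'(z_{1j}^1)e_1$, gives $\|v_j^l\|\ge(\delta/m)^Ce^{3\gamma l/4}$ for all $j,l$ with probability at least $1-\delta/2$. A union bound now gives $\|a_j^l\|\le(m/\delta)^Ce^{-\gamma l/2}\|J\|$ for all $j$ and $l\ge2$.

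The columns of $J$ belonging to layers after $k$ therefore form a matrix of norm at most $(m/\delta)^Ce^{-\gamma k/2}\|J\|$. For $k=1+\lfloor m/(3n(n+1))\rfloor$, fewer than $m$ columns remain. A unit vector orthogonal to them proves the claim. ∎

Consequently, with no constant step size can gradient descent on the linearized network halve every residual in fewer than $e^{\Omega(m)}$ steps. We do not prove a lower bound for gradient methods on the nonlinear network.

## VI. Conclusion

With geometric layer penalties, the relaxation of [1] benefits from exploding gradients. One convex program fits $m$ labels using constant width and nearly linear depth, and the sequential method stays exact for every fixed $\eta$. Strongly contracting networks admit no such result under any penalties.

These are statements about exact optimal solutions, and they say nothing about generalization. The largest penalty has $\Theta(L)$ bits, so an implementation would need high-precision arithmetic. Arbitrary labels are reached through centering and rescaling. It remains open whether labels of unit size can be fitted without that step, and whether the obstruction of Theorem 2 extends to every initialization with $\gamma<0$.
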